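\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\TF}{\mathcal T_{\mathcal F}}
\newcommand{\GF}{\Gamma_{\mathcal F}}
\newcommand{\ii}{\mathrm i}
\newcommand{\spanc}{\overline{\operatorname{span}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Abadie condition for polynomial constraints under RCRCQ+]
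{Abadie condition for infinite polynomial systems under RCRCQ+:
the threshold between degrees two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bednarczuk, Le\'sniewski and Rutkowski derived the Abadie condition for
$\ell_2$-valued systems of equations and inequalities on a Banach space from
their constant rank condition RCRCQ+ and a further hypothesis (H1).
We find the degrees of polynomial systems for which the part of (H1) concerning
active constraints can be omitted. Suppose that RCRCQ+ holds and that the inactive
inequalities are satisfied near the reference point. If the constraint map has
degree at most two, then every direction in the linearized cone is tangent to a
feasible analytic arc. In degree three there are counterexamples to the Abadie
condition in every space of dimension at least two. We also show that, for systems
of polynomial equations, the conditions forming the ``Plus'' can be omitted exactly
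when the space is reflexive. The quadratic case rests on coefficient bounds for
typically real functions and on a nonlinear exchange of basis.
\end{abstract}
\maketitle

\section{Introduction}

Let $E$ be a real Banach space, let $I_0,I_1\subset\N$ be disjoint, and let
$f_0:E\to\R$ and $G=(g_i):E\to\ell_2(I_0\cup I_1)$ be of class $C^1$.
This paper concerns the problem
\begin{equation}\tag{$P$}\label{P}
\begin{gathered}
\operatorname{Minimize}_{x\in\F}\ f_0(x),\\
\F=\{x\in E\mid g_i(x)=0,\ i\in I_0,\quad g_i(x)\le0,\ i\in I_1\}.
\end{gathered}
\end{equation}
For $x_0\in\F$ put $I(x_0)=\{i\in I_1\mid g_i(x_0)=0\}$. The Bouligand tangent cone
$\TF(x_0)$ is always contained in the linearized cone
\[
\GF(x_0)=\{d\in E\mid Dg_i(x_0)d=0,\ i\in I_0,\quad Dg_i(x_0)d\le 0,\ i\in I(x_0)\}.
\]
The \emph{Abadie condition} says that the two cones are equal.

For finitely many constraints, the Abadie condition follows from the constant rank
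condition of Janin \cite{Janin} and from its relaxed form \cite{MS}, also in Banach
spaces \cite{BLR21}. For countably many constraints, Bednarczuk, Le\'sniewski and
Rutkowski \cite{BLR} introduced the Relaxed Constant Rank Constraint Qualification Plus
(RCRCQ+, see Definition \ref{def:crc}). Their map $G$ takes values in a Hilbert space
with a Besselian and Hilbertian basis, which is $\ell_2$ with its unit vector basis up
to isomorphism. They combine RCRCQ+ with the following hypothesis, in which
$I(x_0,d)=\{i\in I(x_0)\mid Dg_i(x_0)d=0\}$.
\begin{itemize}[leftmargin=3em]
\item[(H1)] Whenever $d\in\GF(x_0)$ and $r(t)=o(t)$, there is $\varepsilon>0$ such that
$g_i(x_0+td+r(t))\le0$ for all $0<t<\varepsilon$ and $i\in I_1\setminus I(x_0,d)$.
\end{itemize}

\begin{theorem}[{\cite[Theorem 7.4]{BLR}}]\label{thm:BLR}
If RCRCQ+ and \emph{(H1)} hold at $x_0\in\F$, then $\TF(x_0)=\GF(x_0)$.
\end{theorem}

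Hypothesis (H1) takes care, by assumption, of all the inequalities that $d$ satisfies
strictly. It is automatic when $I_1$ is finite, but it fails already at the vertex of
the positive cone of $\ell_2$. It implies the following condition.
\begin{itemize}[leftmargin=3em]
\item[(H0)] There is a neighbourhood of $x_0$ on which $g_i\le0$ for all
$i\in I_1\setminus I(x_0)$.
\end{itemize}
To see this, take $d=0$, and for $x_k\to x_0$ with $\|x_k-x_0\|$ strictly decreasing put
$r(\|x_k-x_0\|^{1/2})=x_k-x_0$. Condition (H0) is void when all constraints are active.
It cannot be omitted even for affine systems, as the inequalities $2^{-i}(x-1/i)\le0$
on $\R$ show at $x_0=0$.

We ask how far Theorem \ref{thm:BLR} remains true with (H0) in place of (H1), and whether
the ``Plus'' is needed. The results are as follows.
\begin{enumerate}[label=(\Alph*)]
\item If $G$ is a polynomial of degree at most two, then RCRCQ+ and (H0) imply the Abadie
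condition in every Banach space. Each $d\in\GF(x_0)$ is even tangent to an analytic arc
$\gamma$ along which
\[
g_i(\gamma(t))=t\,Dg_i(x_0)d\,\bigl(1+O(t)\bigr)
\quad\text{uniformly in } i\in I_0\cup I(x_0)
\]
(Theorem \ref{thm:main}).
\item For degree three, the implication in (A) is false in every space of dimension at
least two. In $\R^n$, $n\ge 2$, the feasible set can be a ray while the linearized cone
has interior points. In $\R^3$, one cubic equation together with linear inequalities gives
a counterexample (Examples \ref{ex:cubic} and \ref{ex:one}).
\item In (A) it is not enough to impose the rank condition on finite and cofinite
subfamilies of constraints (Example \ref{ex:cofinite}).
\item The Constant Rank Condition without the ``Plus'' implies the Abadie condition for
all polynomial systems of equations on $E$ if and only if $E$ is reflexive
(Theorem \ref{thm:reflexive}).
\end{enumerate}

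The threshold can be seen in the plane. The functions $py+\beta(p)y^k-s$ of $(s,y)$,
indexed by $p$, have pairwise independent gradients when
$p\mapsto p+k\beta(p)y^{k-1}$ is injective. For $k=3$ this holds for every increasing
$\beta$, however large. For $k=2$, injectivity for all small $y$ forces $\beta$ to be
Lipschitz. The counterexamples in (B) are accordingly short. Most of the work goes into
(A), where the hidden bound has to be found on a manifold defined by infinitely many
nonlinear equations.

The other results for infinite systems known to us use additional hypotheses of a
different kind. Mordukhovich and Nghia \cite{MN} require uniform differentiability and a
direction in which all nearly active inequalities decrease at a uniform rate.
Their condition is extended in \cite{BLR25}, where it is used to derive the Abadie
condition. Cubic constraints also occur in \cite[Example 3.3]{MN}, but there they are
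inactive and (H0) fails. For finite-dimensional conic programs, the constant rank
qualification of \cite{AHMRS} includes closedness of the Hurwicz set.
Example \ref{ex:quadratic} satisfies the assumptions of (A), although it violates (H1),
has no such direction and has a non-closed Hurwicz set.

Several tools are borrowed. The midpoint identity \eqref{eq:mid} is the device behind the
usual proof of Wang's theorem on quadratic maps with invertible Jacobian \cite{Wang}.
Lemma \ref{lem:pick} combines the classical coefficient bound for typically real
functions \cite{Rog} with the extrapolation used in the wedge-of-the-edge theorems
\cite{Pascoe,PTD}. Lemma \ref{lem:lift} is Graves' iteration \cite{Graves} applied to
power series. Section \ref{sec:bases} uses a result of Casazza and Christensen \cite{CC},
and the boundedness of the supports there is in the spirit of \cite{Casazza}.

Section \ref{sec:prelim} collects these tools. Section \ref{sec:crc} recalls the rank
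conditions and shows that they fix the signs in linear relations between gradients.
In Section \ref{sec:bases} we choose a basis of gradients adapted to a given direction,
and in Section \ref{sec:dep} we express quadratic constraints through this basis.
Section \ref{sec:main} contains (A)--(C), and Section \ref{sec:plus} contains (D).
Optimality conditions are derived in Section \ref{sec:lagrange}.

\section{Preliminaries}\label{sec:prelim}

In all proofs and examples $x_0=0$. We write $I=I_0\cup I(x_0)$ and $G_J=(g_i)_{i\in J}$.
A \emph{polynomial of degree at most $k$} between Banach spaces is a map
$x\mapsto\sum_{j=0}^kA_j(x,\dots,x)$ with bounded $j$-linear $A_j$. It extends to the
complexification $E\oplus\ii E$. If $g:E\to\R$ has degree at most two, then for all
$x,y\in E$
\begin{align}
g(x)-g(y)&=Dg\bigl(\tfrac{x+y}2\bigr)(x-y),\label{eq:mid}\\
\Im g(x+\ii y)&=Dg(x)y.\label{eq:im}
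\end{align}
We put $\Delta^P(\rho)=\{\zeta\in\CC^P\mid\|\zeta\|_\infty<\rho\}$. A holomorphic function
on such a polydisc is called \emph{real} if its Taylor coefficients at $0$ are real.

\subsection{Lifting of power series}
For a Banach space $X$, let $W_n(X)$ be the Banach space of series
$x(\tau)=\sum_{|\alpha|\ge1}x_\alpha\tau^\alpha$ in $n$ variables, with $x_\alpha\in X$ and
$\|x\|=\sum\|x_\alpha\|<\infty$. Such a series converges for complex $\tau$ with
$\|\tau\|_\infty\le1$, and $\|\Re x(\tau)\|\le\|x\|$. The next lemma does not need a
complemented kernel.

\begin{lemma}\label{lem:lift}
Let $\Phi:E\to Y$ be a polynomial between Banach spaces such that $\Phi(0)=0$ and
$\Lambda=D\Phi(0)$ is onto.
\begin{enumerate}[label=\emph{(\alph*)}]
\item For every $r>0$ there is $\varepsilon>0$ such that, for all $n$ and all $u\in W_n(Y)$
with $\|u\|\le\varepsilon$, some $x\in W_n(E)$ satisfies $\|x\|<r$ and $\Phi\circ x=u$.
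\item If $d\in E$ and $u$ is an analytic germ $(\R,0)\to(Y,0)$ with $u'(0)=\Lambda d$, then
there is an analytic germ $\gamma:(\R,0)\to(E,0)$ with $\gamma'(0)=d$ and
$\Phi\circ\gamma=u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $c\ge1$ such that each $y\in Y$ has a $\Lambda$-preimage of norm at most $c\|y\|$.
Preimages of series will be taken coefficientwise with this bound. Let
$\Theta=\Phi-\Lambda$. Multilinear maps act on the spaces $W_n$ without increase of norm.
Hence there is $r_0\in(0,r)$, independent of $n$, such that $x\mapsto\Theta\circ x$ is
$(2c)^{-1}$-Lipschitz on the closed ball of radius $r_0$ in $W_n(E)$.
Put $\varepsilon=r_0/(4c)$.

Let $x^0=0$, and let $x^1$ satisfy $\Lambda x^1=u$ and $\|x^1\|\le r_0/2$. Inductively, let
$x^{k+1}-x^k$ be a preimage of $\Theta\circ x^{k-1}-\Theta\circ x^k$. Then
\[
\Lambda x^{k+1}+\Theta\circ x^k=u,\qquad \|x^{k+1}-x^k\|\le2^{-k-1}r_0 ,
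\]
and $x=\lim x^k$ proves (a). Since $\Theta\circ x^k$ has no linear terms, $x$ and $x^1$ have
the same linear part. For (b), rescale $t$ so that $\|u\|\le\varepsilon$ and
$\|d\|\le\varepsilon$, and take $d$ as the linear coefficient of $x^1$.
\end{proof}

\subsection{Typically real functions}
The constant $C_0=4000$ below does not depend on the number of variables.

\begin{lemma}\label{lem:pick}
Let $P$ be finite and let $\varphi$ be real holomorphic on $\Delta^P(\rho)$, with
$\varphi(0)=0$. Suppose that there are signs $\sigma_b=\pm1$ such that
$\Im\varphi(\zeta)\ge0$ whenever $\sigma_b\Im\zeta_b\ge0$ for all $b\in P$.
Put $L=\sum_b|\partial_b\varphi(0)|$. Then
\[
|\varphi(\zeta)-D\varphi(0)\zeta|\le C_0L\|\zeta\|_\infty^2/\rho
\qquad\text{for }\|\zeta\|_\infty\le\rho/100 .
\]
\end{lemma}

\begin{proof}
We may assume that all $\sigma_b=1$. Let $\varphi=\sum_{k\ge1}\varphi_k$ be the expansion into
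homogeneous polynomials. For $p\in[0,1]^P$ and $0<r<\rho$,
\[
\varphi_k(p)r^k=\frac2\pi\int_0^\pi\Im\varphi(re^{\ii\theta}p)\sin k\theta\,d\theta .
\]
The first factor of the integrand is nonnegative, and $|\sin k\theta|\le k\sin\theta$.
Letting $r\to\rho$, we get
$|\varphi_k(p)|\le k\rho^{1-k}\varphi_1(p)\le kL\rho^{1-k}$.
The symmetric $k$-linear form $\hat\varphi_k$ of $\varphi_k$ satisfies
\[
k!\,\hat\varphi_k(p^1,\dots,p^k)=\sum_{A\subset\{1,\dots,k\}}(-1)^{k-|A|}
\varphi_k\Bigl(\sum_{j\in A}p^j\Bigr).
\]
For $p^1,\dots,p^k\in[0,1]^P$ it follows that
\[
|\hat\varphi_k(p^1,\dots,p^k)|\le\frac{2^kk^k}{k!}\,kL\rho^{1-k}\le(4e)^kL\rho^{1-k}.
\]
Every $\zeta$ with $\|\zeta\|_\infty\le1$ has the form $p^1-p^2+\ii p^3-\ii p^4$ with
$p^j\in[0,1]^P$. As $16e<44$, we obtain
$|\varphi_k(\zeta)|\le L\rho\,(44\|\zeta\|_\infty/\rho)^k$ for all $\zeta$.
It remains to sum over $k\ge2$.
\end{proof}

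\subsection{Frames and basic sequences}
A family $(f_i)_{i\in J}$ in a Hilbert space is a \emph{frame for its closed span} $H_J$
if, for some $c,c'>0$,
\[
c^2\|h\|^2\le\sum_{i\in J}\langle h,f_i\rangle^2\le c'\|h\|^2,\qquad h\in H_J.
\]
The number $c^2$ is then called a lower frame bound. We use two published results.

\begin{proposition}[{\cite[Proposition 2.3]{CC}}]\label{prop:CC}
Suppose that every subfamily of a countable family $(f_i)_{i\in I'}$ is a frame for its
closed span. Then there are $c>0$ and finite sets $S_0\subset S_1\subset I'$ such that
$(f_i)_{i\in S_0\cup J}$ has lower frame bound $c^2$ for every $J\subset I'\setminus S_1$.
\end{proposition}

\begin{theorem}[Pe\l czy\'nski \cite{Pel}]\label{thm:Pel}
Every non-reflexive Banach space has a non-reflexive closed subspace with a Schauder basis.
\end{theorem}

\section{Constant rank condition}\label{sec:crc}

In this section and the next, $G$ is only assumed to be of class $C^1$. Put
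$X_J(x)=\spanc(Dg_i(x),\ i\in J)\subset E^*$.

\begin{definition}[{\cite[Definitions 3.1, 3.4 and 6.1]{BLR}}]\label{def:crc}
The family $(g_i)_{i\in J}$ satisfies the \emph{Constant Rank Condition} (CRC) at $x_0$, with
the neighbourhood $V$, if there is $J_2\subset J$ such that for every $x\in V$:
\begin{enumerate}[label=\arabic*.]
\item $(Dg_b(x))_{b\in J_2}$ is a Schauder basis of $X_J(x)$;
\item some isomorphism $z_x:X_J(x)\to X_J(x_0)$ maps $Dg_b(x)$ to $Dg_b(x_0)$ for all
$b\in J_2$.
\end{enumerate}
It satisfies \emph{CRC+} if moreover:
\begin{enumerate}[label=\arabic*.,start=3]
\item $DG_{J_2}(x_0)$ has closed range;
\item the basis $(Dg_b(x_0))_{b\in J_2}$ is shrinking and boundedly complete;
\item this basis is Besselian, that is, all its convergent expansions have square summable
coefficients;
\item its biorthogonal functionals are given by elements of $E$.
\end{enumerate}
\emph{RCRCQ+} holds at $x_0$ if CRC+ holds, with one and the same $V$, for all $J$ with
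$I_0\subset J\subset I$.
\end{definition}

If $J_2$ is finite, condition 1 implies the other five. In the proofs we take $V$ to be an
open ball centred at $x_0=0$.

\begin{fact}\label{fact:vanish}
Let condition 1 hold for $J\subset I$. Let $x(\tau)$ be a $C^1$ map from an open cube
around $0\in\R^n$ to $V$, with $x(0)=0$. If $G_{J_2}\circ x=0$, then $G_J\circ x=0$.
\end{fact}

\begin{proof}
The partial derivatives of $x$ at $\tau$ are annihilated by $Dg_b(x(\tau))$, $b\in J_2$, and
hence by $X_J(x(\tau))$. So $g_i\circ x$ is constant for $i\in J$.
\end{proof}

Let $U_J(x)=DG_J(x)^*$, so that $U_J(x)\lambda=\sum_{i\in J}\lambda_iDg_i(x)$ for
$\lambda\in\ell_2(J)$. This operator is norm continuous in $x$.

\begin{fact}\label{fact:riesz}
Let CRC+ hold for $J$. For each $x\in V$, the operator $U_{J_2}(x)$ is an isomorphism onto
$X_J(x)$. Consequently $DG_{J_2}(x)$ is onto, $DG_J(x)$ has closed range, and
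$(\ker DG_J(x))^\perp=X_J(x)$.
\end{fact}

\begin{proof}
By condition 1, $U_{J_2}(0)$ is injective. By condition 5, its range is $X_J(0)$.
By condition 2, $U_{J_2}(x)=z_x^{-1}U_{J_2}(0)$. In particular the range of $U_J(x)$ is
$X_J(x)$, and the remaining claims follow from the closed range theorem.
\end{proof}

From now until the end of Section \ref{sec:dep} we assume RCRCQ+. For a set $Z$ with
$I_0\subset Z\subset I$, let $Z_2\subset Z$ be the subset given by CRC+, and put
\[
I'=I\setminus Z,\qquad E_Z(x)=\ker DG_Z(x),\qquad a_i=Dg_i(0)|_{E_Z(0)}\quad(i\in I').
\]

\begin{lemma}\label{lem:signs}
Let $P\subset I'$ be finite.
\begin{enumerate}[label=\emph{(\alph*)}]
\item The rank of $(Dg_b(x)|_{E_Z(x)})_{b\in P}$ does not depend on $x\in V$.
\item Let $(a_b)_{b\in P}$ be linearly independent, and let $a_i$, $i\in I'$, belong to its
span. Then for every $x\in V$
\[
Dg_i(x)=\sum_{b\in P}t_b(x)Dg_b(x)\quad\text{on }E_Z(x),
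\]
where $\operatorname{sign}t_b(x)\in\{-1,0,1\}$ does not depend on $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first note a continuity property. Suppose that $U(x)L(x)=U'(x)$, where $U$ and $U'$ are
norm continuous and each $U(x)$ is bounded below. Then $L$ is norm continuous, because
$U(x)$ is bounded below uniformly for $x$ near any given $x'$ and
\[
U(x)\bigl(L(x)-L(x')\bigr)=U'(x)-U'(x')-\bigl(U(x)-U(x')\bigr)L(x').
\]

(a) Let $J=Z\cup P$. By Fact \ref{fact:riesz}, the rank in question equals
$\dim X_J(x)/X_Z(x)$. This is the codimension of the range of the injective operator
$L(x)=U_{J_2}(x)^{-1}U_{Z_2}(x)$ from $\ell_2(Z_2)$ to $\ell_2(J_2)$. These operators form a
continuous family of Fredholm operators on the connected set $V$, so their index is
constant.

(b) By (a), the coefficients exist and are unique. We have $t_b(x)\ne0$ exactly when the
family indexed by $(P\setminus\{b\})\cup\{i\}$ has rank $|P|$ on $E_Z(x)$. By (a) again, this
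does not depend on $x$. The operator $U_{Z_2\cup P}(x)$ is injective with closed range, and
the $t_b(x)$ are coordinates of $U_{Z_2\cup P}(x)^{-1}Dg_i(x)$. Hence they are continuous on
$V$, and their signs are constant.
\end{proof}

\section{Bases adapted to a direction}\label{sec:bases}

The following proposition will be applied with the weights $w_i=|Dg_i(0)d|$.

\begin{proposition}\label{prop:basis}
Let $w_i>0$, $i\in I'$. There are $\kappa\ge1$ and disjoint sets $R,S,B\subset I'$, with $R$
and $S$ finite, such that:
\begin{enumerate}[label=\emph{(\roman*)}]
\item $(a_b)_{b\in S\cup B}$ maps $E_Z(0)$ onto $\ell_2(S\cup B)$;
\item for each $i\in I'\setminus R$ we have $a_i=\sum_{b\in S\cup B}t_{ib}a_b$, where at most
$\kappa$ coefficients are nonzero and $\sum_{b\in B}|t_{ib}|w_b\le\kappa w_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $J\subset I'$, the image of $E_Z(0)$ under $(a_i)_{i\in J}$ is
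\[
\{y\in\ell_2(J)\mid(0,y)\in DG_{Z\cup J}(0)(E)\}.
\]
It is closed by Fact \ref{fact:riesz}. Let $H\subset\ell_2(I')$ be this image for $J=I'$, and
let $f_i$ be the orthogonal projection of the $i$-th unit vector onto $H$. The $f_i$ satisfy
the same finite linear relations as the $a_i$. For each $J$, the map
$h\mapsto(\langle h,f_i\rangle)_{i\in J}=(h_i)_{i\in J}$ on $H$ has closed range and norm at
most $1$. Thus every subfamily of $(f_i)$ is a frame for its closed span.

Take $c\le1$, $S_0$ and $S_1$ from Proposition \ref{prop:CC}. Put $R=S_1\setminus S_0$, and let
$S\subset S_0$ index a basis of $H_{S_0}$. For $i\in I''=I'\setminus S_1$, let $f_i'$ be the
component of $f_i$ orthogonal to $H_{S_0}$. The span of $(f_i')_{i\in J}$ lies in
$H_{S_0\cup J}\ominus H_{S_0}$, so this family also has lower frame bound $c^2$.
For finite linearly independent subfamilies, this means that
\begin{equation}\label{eq:riesz}
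\Bigl\|\sum\lambda_bf_b'\Bigr\|\ge c\|\lambda\|_2 .
\end{equation}

Let $I''_m=I''\cap[1,m]$. Among the subsets of $I''_m$ that index a basis of
$\operatorname{span}(f_i',\ i\in I''_m)$, choose $B_m$ with the least sum of weights. For
$i\in I''_m$ write $f_i'=\sum_{b\in B_m}t^m_{ib}f_b'$, and put $t^m_{ib}=0$ for $b\notin B_m$.
We claim that
\begin{equation}\label{eq:t}
\sum_b(t^m_{ib})^2\le c^{-2},\qquad
t^m_{ib}\ne0\ \Longrightarrow\ |t^m_{ib}|\ge c\ \text{ and }\ w_b\le w_i .
\end{equation}
The first bound follows from \eqref{eq:riesz} and $\|f_i'\|\le1$. The implication is trivial
for $i\in B_m$. If $i\notin B_m$ and $t^m_{ib}\neq0$, then $(B_m\setminus\{b\})\cup\{i\}$ also
indexes a basis. Hence $w_b\le w_i$, and \eqref{eq:riesz} gives
\[
|t^m_{ib}|\ge\|t^m_{ib}f'_b\|=\Bigl\|f_i'-\sum_{b'\ne b}t^m_{ib'}f'_{b'}\Bigr\|\ge c .
\]

Pass to a subsequence along which the indicator functions of $B_m$ converge pointwise to that
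of a set $B$, and $t^m_{ib}\to t_{ib}$ for all $i,b\in I''$. The limits satisfy \eqref{eq:t}
and vanish for $b\notin B$. For fixed $i$ the convergence is weak in $\ell_2$, and the map
$\lambda\mapsto\sum\lambda_bf'_b$ is bounded. Therefore $f_i'=\sum_{b\in B}t_{ib}f_b'$, that is,
\[
f_i-\sum_{b\in B}t_{ib}f_b\in H_{S_0}=\operatorname{span}(f_b,\ b\in S).
\]
By \eqref{eq:t}, the sum over $B$ has at most $c^{-4}$ nonzero terms, and
$\sum_{b\in B}|t_{ib}|w_b\le c^{-3}w_i$. For $i\in S_0$, the vector $f_i$ is a combination of
$(f_b)_{b\in S}$ alone. This proves (ii) with $\kappa=|S|+c^{-4}$.

Each finite subset of $B$ lies in some $B_m$, so \eqref{eq:riesz} holds for all
$\lambda\in\ell_2(B)$. Since $(f_b)_{b\in S}$ is a basis of $H_{S_0}$, the map
$\lambda\mapsto\sum_{b\in S\cup B}\lambda_bf_b$ is bounded below. Its adjoint is onto,
which is (i).
\end{proof}

\section{RCRCQ+ and functional dependence in degree two}\label{sec:dep}

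In this section $G$ has degree at most two. Fix $d\in E$ with $DG_{I_0}(0)d=0$ and put
\[
\delta_i=Dg_i(0)d\quad(i\in I),\qquad Z=\{i\in I\mid\delta_i=0\}.
\]
Then $\delta\in\ell_2(I)$ and $d\in E_Z(0)$. Apply Proposition \ref{prop:basis} with
$w_i=|\delta_i|$, and put
\[
Q=S\cup B,\qquad I^*=I'\setminus R,\qquad P_i=\{b\in Q\mid t_{ib}\ne0\},\qquad
\Phi=G_{Z_2\cup Q}.
\]
By Fact \ref{fact:riesz} and Proposition \ref{prop:basis}(i), $D\Phi(0)$ is onto.
A function of the variables $\zeta_b$, $b\in P_i$, will also be regarded as a function of any
larger set of variables.

\begin{lemma}\label{lem:dep}
There are $\rho>0$ and real holomorphic functions $\varphi_i$ on $\Delta^{P_i}(\rho)$,
$i\in I^*$, with the following properties.
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\varphi_i(0)=0$ and $\partial_b\varphi_i(0)=t_{ib}\delta_b/\delta_i$. For $b\in Q$,
$\varphi_b(\zeta)=\zeta_b$.
\item If $x\in V$, $G_Z(x)=0$, and $g_b(x)=\delta_b\zeta_b$ with $|\zeta_b|<\rho$ for all
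$b\in P_i$, then $g_i(x)=\delta_i\varphi_i(\zeta)$.
\item For each $\zeta\in\Delta^Q(\rho)$ there are $x\in V$ and $y\in E_Z(x)$ such that
\[
\Im\varphi_i(\zeta)=Dg_i(x)y/\delta_i\quad\text{for all }i\in I^*.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\varepsilon$ from Lemma \ref{lem:lift}(a), with $r$ the radius of $V$, and choose $\rho>0$
with $(\kappa+2)\rho\|\delta\|_2\le\varepsilon$. The series $u$ used below have zero coordinates
in $Z_2$. By Fact \ref{fact:vanish}, $G_Z$ vanishes on their lifts, first for real and then for
complex arguments.

(a) The series $u(\tau)=\sum_{b\in P_i}\rho\delta_b\tau_be_b$, where $e_b$ are the unit vectors,
has norm at most $\kappa\rho\|\delta\|_2$. Let $\xi^i$ be its lift, and put
$\varphi_i(\zeta)=g_i(\xi^i(\zeta/\rho))/\delta_i$. The vector $\partial_b\xi^i(0)$ lies in
$E_Z(0)$ and is mapped by $(a_{b'})_{b'\in Q}$ to $\rho\delta_be_b$. So $a_i$ takes the value
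$\rho t_{ib}\delta_b$ on it. Since also $P_b=\{b\}$ for $b\in Q$, this gives (a).

(b) Let $x'=\xi^i(\zeta/\rho)$ and $m=(x+x')/2$. Both points lie in $V$. The functions $g_j$,
$j\in Z\cup P_i$, take equal values at $x$ and $x'$. By \eqref{eq:mid}, $x-x'\in E_Z(m)$ and
$Dg_b(m)(x-x')=0$ for $b\in P_i$. By Lemma \ref{lem:signs}(b), $Dg_i(m)(x-x')=0$.
Using \eqref{eq:mid} again, we get $g_i(x)=g_i(x')$.

(c) The series
\[
u(\tau_1,\tau_2)=\tau_1(\delta_b\Re\zeta_b)_{b\in Q}+\tau_2(\delta_b\Im\zeta_b)_{b\in Q}
\]
has norm at most $2\rho\|\delta\|_2$. Let $\xi$ be its lift. By (b),
\[
g_i(\xi(\tau))=\delta_i\varphi_i(\tau_1\Re\zeta+\tau_2\Im\zeta)
\]
for small real $\tau$, and hence for small complex $\tau$. In particular
$g_i(\xi(s,\ii s))=\delta_i\varphi_i(s\zeta)$ for small $s$. Both sides are holomorphic for
$|s|<1$ and continuous for $|s|\le1$, so they agree at $s=1$. Write $\xi(1,\ii)=x+\ii y$.
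Then $x\in V$ and $G_Z(x+\ii y)=0$. Taking imaginary parts and using \eqref{eq:im}, we obtain
$y\in E_Z(x)$ and the stated formula.
\end{proof}

The derivatives $\partial_b\varphi_i(0)$, $b\in S$, may be unbounded in $i$. Thus it is not
enough to put $\zeta_b=t$ for all $b$. We remove the variables in $S$ one at a time, by a
nonlinear form of Gaussian elimination with complete pivoting.

\begin{proposition}\label{prop:exchange}
There are $C,\rho_*>0$ and real holomorphic functions $h_i$, $i\in I^*$, on the disc
$|t|<\rho_*$ such that
\begin{equation}\label{eq:h}
|h_i(t)-t|\le C|t|^2,\qquad|h_i(t)|\le\rho/2,\qquad
h_i(t)=\varphi_i\bigl((h_b(t))_{b\in P_i}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Let $M\subset I^*$ be a nonempty finite set that contains $S$ and contains $P_i$ for every
$i\in M$. Unless $I^*$ is empty, it is an increasing union of such sets. We construct $h_i$ for
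$i\in M$, with $C$ and $\rho_*$ independent of $M$. The proposition then follows from Montel's
theorem and a diagonal argument, because each $P_i$ is finite.

\emph{Step 1: models.} A \emph{model} of radius $r$ over $P\subset M$ is a family
$(\psi_i)_{i\in M}$ of real holomorphic functions on $\Delta^P(r)$, vanishing at $0$, such that:
\begin{enumerate}[label=(M\arabic*)]
\item $\psi_b(\zeta)=\zeta_b$ for $b\in P$;
\item $(a_b)_{b\in P}$ is linearly independent, and
$a_i/\delta_i=\sum_{b\in P}\partial_b\psi_i(0)\,a_b/\delta_b$ for $i\in M$;
\item for each $\zeta$ there are $x\in V$ and $y\in E_Z(x)$ with
$\Im\psi_i(\zeta)=Dg_i(x)y/\delta_i$ for all $i\in M$.
\end{enumerate}
For each $i$, these properties and Lemma \ref{lem:signs}(b) give
\[
\Im\psi_i(\zeta)=\sum_{b\in P}t_b(x)\frac{\delta_b}{\delta_i}\Im\zeta_b ,
\]
and the signs of the coefficients do not depend on $\zeta$. Hence Lemma \ref{lem:pick} applies
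to every function of every model.

A model has \emph{type} $(s,K)$ if there is $S'\subset P$ with $|S'|=s$ and
\[
\sum_{b\in P\setminus S'}|\partial_b\psi_i(0)|\le K\quad\text{for all }i\in M .
\]
By Lemma \ref{lem:dep} and Proposition \ref{prop:basis}, $(\varphi_i)_{i\in M}$ is a model of
radius $\rho$ over $M\cap Q$, of type $(|S|,\kappa)$.

\emph{Step 2: one exchange.} Let $(\psi_i)$ have radius $r$ and type $(s,K)$, where $s\ge1$. Put
\[
\nu=s+K,\qquad r_1=\frac r{4C_0\nu},\qquad r'=\frac{r_1}{4\nu}.
\]
We construct a model of radius $r'$ and type $(s-1,2K+1)$ whose range in $\CC^M$ lies in the
range of $(\psi_i)$.

Choose $j\in M$ and $q\in S'$ for which $\mu=|\partial_q\psi_j(0)|$ is largest. By (M1),
$\mu\ge1$ and $j\notin P\setminus\{q\}$. Also $\sum_b|\partial_b\psi_j(0)|\le\nu\mu$.
Write $\zeta=(\zeta_q,\zeta')$. If $|\eta|<r'$, $\|\zeta'\|_\infty<r'$ and $|\zeta_q|=r_1$, then
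Lemma \ref{lem:pick} yields
\[
|\psi_j(\zeta)-\eta-\partial_q\psi_j(0)\zeta_q|
\le\frac{C_0\nu\mu r_1^2}{r}+\nu\mu r'+r'\le\frac34\mu r_1 .
\]
By Rouch\'e's theorem, the equation $\psi_j(\zeta_q,\zeta')=\eta$ has exactly one solution
$\zeta_q=\chi(\eta,\zeta')$ with $|\zeta_q|<r_1$, and this solution is simple. The function
$\chi$ is holomorphic by the implicit function theorem. By uniqueness, it is real and
$\chi(0)=0$.

Put $\tilde\psi_i(\eta,\zeta')=\psi_i(\chi(\eta,\zeta'),\zeta')$, and regard $\eta$ as the variable
with index $j$. With $\omega_i=\partial_q\psi_i(0)/\partial_q\psi_j(0)$ we have $|\omega_i|\le1$ and
\[
\partial_j\tilde\psi_i(0)=\omega_i,\qquad
\partial_b\tilde\psi_i(0)=\partial_b\psi_i(0)-\omega_i\,\partial_b\psi_j(0)
\quad(b\in P\setminus\{q\}).
\]
These are the formulas for exchanging $a_q/\delta_q$ for $a_j/\delta_j$ in a basis. So (M2) holds
over $(P\setminus\{q\})\cup\{j\}$. Property (M1) holds by construction, and (M3) is inherited
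because the range has not grown. The same formulas show that the type is $(s-1,2K+1)$, with
$S'\setminus\{q\}$ in place of $S'$.

\emph{Step 3: conclusion.} After $|S|$ exchanges we reach a model $(\psi_i)$ of radius $r_*$ and
type $(0,K_*)$, where $r_*$ and $K_*$ depend only on $\rho$, $\kappa$ and $|S|$. Put
$h_i(t)=\psi_i(t,\dots,t)$. Evaluating (M2) at $d$ gives $\sum_b\partial_b\psi_i(0)=1$.
By Lemma \ref{lem:pick}, the first estimate in \eqref{eq:h} holds with $C=C_0K_*/r_*$ for
$|t|\le r_*/100$. The second holds if $\rho_*\le r_*/100$ and $\rho_*+C\rho_*^2\le\rho/2$.
Finally, $(h_i(t))_{i\in M}$ lies in the range of $(\varphi_i)_{i\in M}$, and
$\varphi_b(\zeta)=\zeta_b$ for $b\in M\cap Q$. This gives the identity in \eqref{eq:h}.
\end{proof}

\section{Main result}\label{sec:main}

We begin with the counterexamples in degree three. Throughout this section $\theta_i=i/(i+1)$
for $i\ge1$. In all the examples every constraint is active at $0$, so (H0) holds.

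\begin{example}\label{ex:cubic}
On $E=\R\times\R^n$, $n\ge1$, consider the inequalities
\[
g_{i,k,\sigma}(s,y)=2^{-i}\bigl(\sigma(\theta_iy_k+iy_k^3)-s\bigr)\le0,
\qquad i\ge1,\quad1\le k\le n,\quad\sigma=\pm1 .
\]
They define a polynomial $G:E\to\ell_2$ of degree three. Letting $i\to\infty$, we find
\[
\F=\TF(0)=\{(s,0)\mid s\ge0\},\qquad\GF(0)=\{(s,y)\mid\|y\|_\infty\le s\}.
\]

Nevertheless RCRCQ+ holds, even with $V=E$. Indeed, the gradient of $g_{i,k,\sigma}$ is a positive
multiple of $pe_k-e_0$, where $p=\sigma(\theta_i+3iy_k^2)$. At any point, the numbers $p$ within
one group (that is, for one $k$) are nonzero and pairwise distinct. Given $J$, choose one index
from each group that $J$ meets. The corresponding gradients are linearly independent everywhere.
If these indices do not exhaust $J$, add any one further index of $J$. The gradients then form,
at every point, a basis of the span of $e_0$ and the $e_k$ of the groups met. This span contains
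all the gradients indexed by $J$. In both cases condition 1 holds with a finite $J_2$.

Composing the system for $n=1$ with a bounded linear surjection onto $\R^2$, we obtain a
counterexample in any Banach space of dimension at least two.
\end{example}

\begin{example}\label{ex:one}
The nonlinearity can be confined to a single equation. On $\R^3$ take
\[
z-y^3=0,\qquad2^{-i}\bigl(\sigma(\theta_iy+iz)-s\bigr)\le0,\qquad i\ge1,\quad\sigma=\pm1 .
\]
Restricted to the kernel of the derivative of $z-y^3$, the gradients of the inequalities are those
of Example \ref{ex:cubic} with $n=1$. So RCRCQ+ holds with $V=\R^3$. The feasible set is a ray,
while $\GF(0)=\{z=0,\ |y|\le s\}$. Here the inequalities are linear, so the constraints remain
uniformly differentiable when their gradients at $0$ are normalized.
\end{example}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $E$ be a Banach space, let $G:E\to\ell_2(I_0\cup I_1)$ be a polynomial of degree at most two,
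and let RCRCQ+ hold at $x_0\in\F$. For every $d\in E$ with $DG_{I_0}(x_0)d=0$ there are
$C,\varepsilon>0$ and an analytic map $\gamma:(-\varepsilon,\varepsilon)\to E$ such that
$\gamma(0)=x_0$, $\gamma'(0)=d$ and
\begin{equation}\label{eq:main}
|g_i(\gamma(t))-t\,Dg_i(x_0)d|\le Ct^2\,|Dg_i(x_0)d|,
\qquad i\in I_0\cup I(x_0),\quad|t|<\varepsilon .
\end{equation}
If \emph{(H0)} also holds and $d\in\GF(x_0)$, then $\gamma(t)\in\F$ for all small $t\ge0$.
In particular, under \emph{(H0)} we have $\TF(x_0)=\GF(x_0)$.
\end{theorem}

\begin{proof}
We use the notation of Section \ref{sec:dep} and the functions $h_i$ of
Proposition \ref{prop:exchange}. Define $u(t)\in\ell_2(Z_2\cup Q)$ by
\[
u_b(t)=0\quad(b\in Z_2),\qquad u_b(t)=\delta_bh_b(t)\quad(b\in Q).
\]
By \eqref{eq:h} and Cauchy's estimates, the $k$-th Taylor coefficient of $u$ has norm at most
$\rho\|\delta\|_2\,\rho_*^{-k}$. So $u$ is analytic, with $u(0)=0$ and $u'(0)=D\Phi(0)d$.
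Lemma \ref{lem:lift}(b) gives an analytic $\gamma$ with $\gamma(0)=0$, $\gamma'(0)=d$ and
$\Phi\circ\gamma=u$. We restrict it to an interval $(-\varepsilon,\varepsilon)$, with
$\varepsilon\le\rho_*$, that it maps into $V$.

By Fact \ref{fact:vanish}, $G_Z\circ\gamma=0$. This is \eqref{eq:main} for $i\in Z$. For $i\in I^*$,
Lemma \ref{lem:dep}(b) and \eqref{eq:h} give
\[
g_i(\gamma(t))=\delta_i\varphi_i\bigl((h_b(t))_{b\in P_i}\bigr)=\delta_ih_i(t),
\]
and \eqref{eq:main} follows. The remaining indices form the finite set $R$, on which
$\delta_i\ne0$. For them \eqref{eq:main} follows from Taylor's formula, after increasing $C$ and
decreasing $\varepsilon$.

By \eqref{eq:main}, $g_i(\gamma(t))$ has the sign of $\delta_i$ for all $i\in I$ and
$0<t<\min(\varepsilon,1/C)$. If $d\in\GF(x_0)$, then $\gamma(t)$ therefore satisfies the equations
and the active inequalities. Under (H0) it satisfies the inactive ones for small $t$.
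\end{proof}

Together with Example \ref{ex:cubic}, this determines the threshold.

\begin{corollary}\label{cor:threshold}
Let $E$ be a Banach space with $\dim E\ge2$ and let $k\ge1$. Conditions RCRCQ+ and \emph{(H0)}
imply the Abadie condition for all polynomials $G:E\to\ell_2$ of degree at most $k$ if and only if
$k\le2$.
\end{corollary}

\begin{remark}
In finite dimension, the collapse to a ray in Example \ref{ex:cubic} is the worst possible.
Let $\dim E<\infty$, let $G$ be of class $C^1$, and assume RCRCQ+, (H0) and $\GF(0)\ne\{0\}$.
Then $\TF(0)\ne\{0\}$.

If $\ker DG_I(0)\ne\{0\}$, this is clear, since $\{G_I=0\}$ is near $0$ a manifold of positive
dimension. Otherwise, for each sufficiently large finite $M\subset I(0)$, the linearized
constraints indexed by $I_0\cup M$ define a nonzero pointed polyhedral cone. Take one of its edges,
and let $Z\subset I_0\cup M$ index the gradients that vanish on this edge. The component of
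$\{G_Z=0\}\cap V$ through $0$ is a one-dimensional manifold, closed in $V$. By
Lemma \ref{lem:signs}(a), each $g_i$ with $i\in M\setminus Z\ne\emptyset$ is strictly monotone on
it. Hence it is not a circle. Its branch along the edge leaves every compact subset of $V$ and
satisfies the constraints indexed by $I_0\cup M$. By compactness and (H0), every small sphere
around $0$ meets $\F$.
\end{remark}

The next example lies outside the scope of the earlier results discussed in the Introduction.

\begin{example}\label{ex:quadratic}
On $\R^2\times\ell_2$, with points $(s,y,z)$, take the inequalities
\[
2^{-i}(py+p^2y^2-s)\le0\quad(p=\pm\theta_i,\ i\ge1),\qquad-z_k\le0\quad(k\ge1).
\]
For $|y|<1/4$ the numbers $p+2p^2y$ are pairwise distinct, so RCRCQ+ holds. For $d=(1,1,0)$,
hypothesis (H1) fails with $r=0$, and an arc satisfying \eqref{eq:main} is
$\gamma(t)=(t+t^2,t,0)$. The cone $\GF(0)$ has empty interior. So the Mangasarian--Fromovitz
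conditions of \cite{MN,BLR25} fail under every positive rescaling that keeps the gradients bounded.
The vector $(-1,1,0)$ lies in the closure of the Hurwicz set \eqref{eq:hurwicz} but not in the set.
\end{example}

The proof of Proposition \ref{prop:basis} used CRC+ for arbitrary subfamilies. Finite and cofinite
subfamilies would not suffice.

\begin{example}\label{ex:cofinite}
On $E=\ell_2$ consider the quadratic system
\[
p_k(y)=-y_k\le0,\qquad q_k(y)=\theta_ky_k+y_k^2-y_{k+1}\le0,\qquad k\ge1 .
\]
Let $\|y\|<1/4$. Then $Dq_k(y)=c_ke_k-e_{k+1}$ with $c_k=\theta_k+2y_k>0$. On finitely supported
sequences, the automorphism $e_k\mapsto c_1\cdots c_{k-1}e_k$ turns $Dp_k(y)$ and $Dq_k(y)$ into
positive multiples of $-e_k$ and $e_k-e_{k+1}$. So the rank of each finite subfamily is constant on
this ball, and CRC+ holds for finite $J$.

A cofinite $J$ contains $p_k$ for all $k>n$, for some $n$. Take these, together with a maximal set
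of members of $J$ with $k\le n$ whose gradients are independent modulo $e_{n+1}$. By the preceding
paragraph, the same choice works for all $y$. The chosen gradients form a Riesz basis of $X_J(y)$,
so CRC+ holds for $J$ on the same ball.

The cone $\GF(0)$ contains $\sum_{k\ge n}e_k/k$ for every $n$, and thus spans a dense subspace.
However, $\F=\{0\}$. Indeed, let $y\in\F$ with $y_n>0$, and put $v_k=ky_k$. Then
$v_{k+1}\ge v_k(1+y_k)$, so for $k\ge n$
\[
\frac1{v_k}-\frac1{v_{k+1}}\ge\frac1{k(1+y_k)}\ge\frac1{k(1+\|y\|)} .
\]
The sum of the left-hand sides is at most $1/v_n$, while that of the right-hand sides diverges.
\end{example}

\section{CRC without Plus}\label{sec:plus}

We now let $I_1=\emptyset$, so that (H1) is void and RCRCQ+ reduces to CRC+ for $(g_i)_{i\in I_0}$.
The following theorem says when conditions 3--6 can be omitted for polynomial systems.

\begin{theorem}\label{thm:reflexive}
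For a Banach space $E$ the following are equivalent.
\begin{enumerate}[label=\emph{(\roman*)}]
\item $E$ is reflexive.
\item For every polynomial $G:E\to\ell_2$, CRC at a point $x_0$ of $\F=G^{-1}(0)$ implies
$\TF(x_0)=\GF(x_0)$.
\item The same holds for every polynomial $G$ of degree at most two.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $X=X_{I_0}(0)$. For a finite sum $v=\sum_{b\in J_2}\lambda_bDg_b(0)$, put
$p_v=\sum\lambda_bg_b$. By condition 2, $Dp_v(x)=z_x^{-1}v$ for $x\in V$. So the lower
semicontinuous function $x\mapsto\sup_{\|v\|\le1}\|Dp_v(x)\|$ is finite on $V$. By Baire's theorem
it is bounded on some ball.

The polynomials $Dp_v$ have bounded degree. Lagrange interpolation on lines through the centre of
that ball shows that the $Dp_v$, $\|v\|\le1$, are uniformly bounded on every bounded set. As
$p_v(0)=0$, the same holds for the $p_v$, for their homogeneous parts, and for the associated
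symmetric multilinear forms. Hence $\langle\Phi(x),v\rangle=p_v(x)$ defines a polynomial
$\Phi:E\to X^*$.

Its derivative is given by $\langle D\Phi(0)x,v\rangle=v(x)$. It is onto, by the Hahn--Banach
theorem and reflexivity, and its kernel is $\GF(0)$. For $d\in\GF(0)$, Lemma \ref{lem:lift}(b) with
$u=0$ gives an arc $\gamma$ with $\gamma'(0)=d$ and $G_{J_2}\circ\gamma=0$. By
Fact \ref{fact:vanish} this arc lies in $\F$.

(ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i). Suppose that $E$ is not reflexive, and write $E=\R\oplus E_1$. By
Theorem \ref{thm:Pel}, $E_1^*$ contains a non-reflexive closed subspace $X$ with a Schauder basis.
Some bounded net in $X$ has no weak cluster point in $X$. Passing to a subnet, we may assume that it
converges weakly* to some $a\in E_1^*$. The space $X_1=X+\R a$ has a normalized Schauder basis
$(v_i)$.

There is $\phi\in X_1^*$ that is not the evaluation at any point of $E_1$. Otherwise the net would
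converge to $a$ weakly in $X_1$. Since $X$ is weakly closed, $a$ would be a weak cluster point in $X$.
Put
\[
g_i(s,y)=2^{-i}\bigl(v_i(y)-\phi(v_i)s^2\bigr),\qquad(s,y)\in\R\oplus E_1 .
\]
Then $Dg_i(s,y)$ is the image of $2^{-i}v_i$ under the isomorphic embedding
$v\mapsto(-2s\phi(v),v)$ of $X_1$ into $E^*$. So CRC holds with $J_2=\N$ and $V=E$. If $(s,y)\in\F$
and $s\ne0$, then $\phi$ is the evaluation at $y/s^2$, which is impossible. Hence
$(1,0)\in\GF(0)\setminus\TF(0)$.
\end{proof}

\begin{remark}
Statement (ii) fails for $C^\infty$ maps on the Hilbert space $\R\oplus\ell_2$. Let
$\beta_i\in C^\infty(\R)$ equal $1$ on $[2^{-i-1},2^{-i}]$ and vanish outside $[2^{-i-2},2^{-i+1}]$.
Put $g_i(s,y)=\varepsilon_i(y_i-\beta_i(s))$, with $\varepsilon_i>0$ so small that $G$ is of class
$C^\infty$. At each $s$ only finitely many $\beta_i'(s)$ are nonzero, so CRC holds. Every feasible
point with $0<s\le1/2$ has $\|y\|\ge1$. Thus $(1,0)\in\GF(0)\setminus\TF(0)$.
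\end{remark}

Theorem \ref{thm:reflexive} concerns equations only. We do not know whether, in reflexive spaces,
conditions 3--6 can also be omitted from Theorem \ref{thm:main}.

\section{Quadratic constraints and Lagrange multipliers}\label{sec:lagrange}

The \emph{Hurwicz set} of \eqref{P} at $x_0$ is the convex cone
\begin{equation}\label{eq:hurwicz}
\mathcal M(x_0)=\Bigl\{\sum_{i\in I}\lambda_iDg_i(x_0)\ \Big|\ \lambda\in\ell_2(I),\
\lambda_i\ge0\text{ for }i\in I(x_0)\Bigr\}.
\end{equation}
A \emph{Lagrange multiplier} is a $\lambda$ as in \eqref{eq:hurwicz} for which
$L_\lambda=f_0+\sum_{i\in I}\lambda_ig_i$ satisfies $DL_\lambda(x_0)=0$. For finitely many
constraints under Janin's condition, the analogue of part (b) below was proved in \cite{AES}.

\begin{proposition}
Let $G$ have degree at most two, and let $x_0$ be a local minimizer of \eqref{P} at which RCRCQ+ and
\emph{(H0)} hold.
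\begin{enumerate}[label=\emph{(\alph*)}]
\item The functional $-Df_0(x_0)$ belongs to the weak* closure of $\mathcal M(x_0)$.
\item If $f_0$ is of class $C^2$, then $D^2L_\lambda(x_0)(d,d)\ge0$ for every Lagrange multiplier
$\lambda$ and every $d\in\GF(x_0)$ with $Df_0(x_0)d=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem \ref{thm:main}, $Df_0(x_0)\ge0$ on $\GF(x_0)$. This cone is the polar of
$\mathcal M(x_0)$ in $E$, so (a) follows from the bipolar theorem.

In (b), the terms of the sum $\sum_i\lambda_iDg_i(x_0)d=0$ are nonpositive, so they all vanish.
Let $\gamma$ be the arc from Theorem \ref{thm:main}. By \eqref{eq:main},
$\lambda_ig_i(\gamma(t))=0$ for all $i\in I$. Hence, for small $t>0$,
\[
0\le f_0(\gamma(t))-f_0(x_0)=L_\lambda(\gamma(t))-L_\lambda(x_0)
=\tfrac12t^2D^2L_\lambda(x_0)(d,d)+o(t^2).\qedhere
\]
\end{proof}

\begin{remark}
In degree three even (a) fails. In Example \ref{ex:cubic} with $n=1$, the origin is the unique
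minimizer of $f_0(s,y)=s+2y$ on $\F$. Yet $d=(1,-1)$ belongs to $\GF(0)$, and $Df_0(0)d=-1$.
\end{remark}

\end{document}
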